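# SIGNAL RECONSTRUCTION WITH QUANTIZED SIDE INFORMATION AT THE ENCODER: HOW MANY PROJECTION KERNELS ARE NEEDED AT LOW NOISE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies compressive reconstruction when the decoder has side information and the encoder may use it only to select one of $N$ projection kernels. The two signals follow a joint Gaussian mixture model (GMM) in which, given the class and the side information, the signal of interest varies along one of $K$ subspaces of dimension at most $r$. For $m\ge r+3$ measurements, we compare the low-noise minimum mean-squared error (MMSE) with that of an encoder that designs a new kernel for every value of the side information. As $N\to\infty$, uniformly in $K$, the worst-case ratio is

$$\frac{1+o(1)}{1-N^{-2/K}},$$

up to a factor between $1$ and $m/(m-r-1)$. The law is therefore asymptotically exact when $m/r\to\infty$, and we show that it is also asymptotically exact for mutually orthogonal subspaces. Mixtures with $O(K)$ components attain the lower bound to any fixed accuracy. Hence choosing the kernel by classifying the side information can lose a factor of order $K/\ln K$, and guaranteeing a loss of at most two requires $2^{(1/2-o(1))K}$ kernels.

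*Index Terms*— Kernel design, side information, limited feedback, Gaussian mixture models, compressive sensing.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from a few linear projections. For signals drawn from a low-rank GMM, the number of projections needed at low noise is known to within one [2], and side information at the decoder can reduce it [3]. Designing the kernel that captures the side information can bring further savings [4].

Chen, Renna and Rodrigues [1] studied the design of the kernel that senses the signal of interest. They considered two scenarios. In the first, one kernel serves all values of the side information. In the second, the encoder solves a new design problem for each value. They obtained the same phase transition conditions in both, and concluded that informing the encoder adds little.

They also tested an intermediate scheme, which classifies the side information and uses a kernel prepared for the estimated class. On synthetic data it came close to the fully informed encoder. Classification followed by design is also used in adaptive sensing of GMMs [5].

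Any scheme of this kind stores a finite list of kernels. This leads to the question addressed here:

- *How close to the fully informed encoder can the best list of $N$ kernels come?*

We answer it in the low-noise regime, with at least three measurements more than the necessary number in [1]. We construct a list that works for every joint GMM, and a GMM on which no list does substantially better. In particular, the number of kernels needed for a bounded loss can be exponential in the number of mixture components.

The problem is related to limited feedback in wireless systems [6], where expressions similar to $1-N^{-2/K}$ arise from quantizing a channel direction. Here the object to be quantized is a posterior distribution on the classes. Under logarithmic loss, this has been studied as channel degrading [7], information distillation [8] and quantization of the simplex [9].

The closest geometric result is the ratio covering theorem of Compton *et al.* [10]. It states that a compact convex subset of $[0,\infty)^K$ contains $2^{O(K)}$ points that dominate all its points up to a constant factor. For the objective that governs the MMSE, Lemma 1 below gives the asymptotically sharp factor, including for lists of subexponential size.

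Throughout, bold symbols are vectors and matrices, $(\cdot)^\dagger$ is the pseudoinverse, $\mathbf 1$ is the all-ones vector, and $\varphi$ is the standard normal density. For nonnegative $\mathbf w$ we write $|\mathbf w|=\sum_k w_k$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

## II. MODEL

We use the model of [1]. The signal $\mathbf x_1\in\mathbb R^n$ is observed through

$$\mathbf y=\mathbf\Phi\mathbf x_1+\sigma\boldsymbol\xi,\qquad \mathbf\Phi\in\mathbb R^{m\times n},\qquad \operatorname{tr}(\mathbf\Phi\mathbf\Phi^{\rm T})\le m, \tag{1}$$

where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_m)$ is independent noise. The decoder knows the kernel and the side information $\mathbf x_2$.

The class $C=(C_1,C_2)$ takes values in $\{1,\dots,K_1\}\times\{1,\dots,K_2\}$, and we discard classes of probability zero. Given $C=c$, the pair $(\mathbf x_1,\mathbf x_2)$ is jointly Gaussian. Given also $\mathbf x_2$, the signal is therefore Gaussian, with a mean $\boldsymbol\mu_c(\mathbf x_2)$ that is affine in $\mathbf x_2$ and with covariance

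$$\mathbf\Sigma_c=\mathbf\Sigma^{(c)}_{\mathbf x_1}-\mathbf\Sigma^{(c)}_{\mathbf x_{12}}\big(\mathbf\Sigma^{(c)}_{\mathbf x_2}\big)^\dagger\mathbf\Sigma^{(c)}_{\mathbf x_{21}}. \tag{2}$$

We call the image of $\mathbf\Sigma_c$ the *innovation subspace* of class $c$. A *$(K,r)$-model* is a joint GMM with at least one and at most $K$ distinct nonzero innovation subspaces, each of dimension at most $r$. One may always take $K=K_1K_2$. When $r$ is the largest of these dimensions, [1, Theorem 1] shows that $m\ge r$ is necessary and $m>r$ is sufficient for the MMSE to vanish with the noise.

Let $\mathrm{MMSE}(\sigma^2,\mathbf\Phi,\mathbf x_2)$ be the MMSE conditioned on $\mathbf x_2$. The optimal errors with $N$ kernels and with a fully informed encoder are

$$\mathrm{MMSE}_N(\sigma^2)=\inf_{\mathbf\Phi_1,\dots,\mathbf\Phi_N}\mathbb E\Big[\min_{j\le N}\mathrm{MMSE}(\sigma^2,\mathbf\Phi_j,\mathbf x_2)\Big], \tag{3}$$

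$$\mathrm{MMSE}_\infty(\sigma^2)=\mathbb E\Big[\inf_{\mathbf\Phi}\mathrm{MMSE}(\sigma^2,\mathbf\Phi,\mathbf x_2)\Big]. \tag{4}$$

All kernels obey the constraint in (1) and may depend on $\sigma$. In (3), the encoder needs only $\log_2N$ bits about $\mathbf x_2$. The two scenarios of [1] correspond to $\mathrm{MMSE}_1=\mathrm{MMSE}^{\rm opt}_{\rm d}$ and $\mathrm{MMSE}_\infty=\mathrm{MMSE}^{\rm opt}_{\rm ed}$.

For $N\ge2$, we define

$$\rho=1-N^{-2/K},\qquad\text{so that}\qquad K\rho\le 2\ln N. \tag{5}$$

## III. LOW-NOISE LOSS ANALYSIS

We first bound the loss for every model.

**Theorem 1.** There is an absolute constant $c_0$ such that every $(K,r)$-model satisfies, for all $N\ge2$ and $m\ge r+3$,

$$\limsup_{\sigma\to0}\frac{\mathrm{MMSE}_N(\sigma^2)}{\mathrm{MMSE}_\infty(\sigma^2)}\le\kappa\,\frac{1+c_0(\ln N)^{-1/3}}{\rho},\qquad \kappa=\frac m{m-r-1}. \tag{6}$$

If the distinct innovation subspaces are mutually orthogonal, then $\kappa$ can be replaced by $1$.

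*Proof:* See Appendices A and B. ∎

The converse holds for every $K$ and $N\ge2$, and needs only a bounded number of mixture components per subspace.

**Theorem 2.** For every $\delta\in(0,1)$ there is an integer $J$, depending only on $\delta$, with the following property. For all $K\ge1$, $N\ge2$, $r\ge1$ and $m\ge r+3$, there is a $(K,r)$-model with $K_1=K$, $K_2\le J$ and mutually orthogonal innovation subspaces such that

$$\liminf_{\sigma\to0}\frac{\mathrm{MMSE}_N(\sigma^2)}{\mathrm{MMSE}_\infty(\sigma^2)}\ge\frac{(1-\delta)K}{3+(K-1)\rho}\ge\frac{(1-\delta)K}{3+2\ln N}. \tag{7}$$

*Proof:* See Appendix C. ∎

Let $\mathcal L$ be the supremum of the left side of (6) over all $(K,r)$-models.

**Corollary 1.** As $N\to\infty$, uniformly in $K$, $r$ and $m\ge r+3$,

$$\frac{1-o(1)}{1-N^{-2/K}}\le\mathcal L\le\kappa\,\frac{1+o(1)}{1-N^{-2/K}}. \tag{8}$$

For the supremum over models with mutually orthogonal subspaces, (8) holds with $\kappa=1$.

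*Proof:* The upper bound is (6). Since $\mathcal L\ge1$, Theorem 2 gives $\rho\mathcal L\ge\max\{\rho,\,K\rho/(3+K\rho)\}$. If $K\le\sqrt{\ln N}$, then $\rho\to1$. Otherwise $K\rho\to\infty$, because $K\rho$ is increasing in $K$. ∎

When $\kappa\to1$ and $1\ll\ln N\ll K$, the worst-case loss is thus asymptotic to $K/(2\ln N)$. In this range, halving the loss requires squaring the number of kernels.

The list in Theorem 1 is built from random weights. We give each subspace the square of a standard Gaussian as its weight, and share the sensing energy among the subspaces in a proportionally fair way [11].

In the model of Theorem 2, when $1\ll\ln N\ll K$, the side information leaves a random set of about $\ln N$ signal classes plausible. A good kernel must spend energy on all of them, and there are too many such sets for the list to anticipate.

## IV. NUMERICAL EXAMPLES AND CONSEQUENCES

### IV-A. Bits required at the encoder

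The table evaluates the first bound in (7) for $K=1000$ as $\delta\to0$, rounded down. It applies to every $r$ and every $m\ge r+3$.

| Bits, $\log_2N$ | 10 | 20 | 100 | 500 |
|---|---|---|---|---|
| Lower bound on $\mathcal L$ (dB) | 17.7 | 15.1 | 8.7 | 2.9 |

More generally, fix $G>1$ and let $K\to\infty$. By (7), guaranteeing $\mathcal L\le G$ requires

$$\log_2N\ge(1-o(1))\,\frac K2\log_2\frac G{G-1}. \tag{9}$$

By (6), this number of bits is also sufficient to first order if $m/r\to\infty$, or if the subspaces are mutually orthogonal. A guarantee of $G=2$ therefore costs half a bit per subspace, although naming a subspace takes only $\log_2K$ bits.

### IV-B. Design by classification

If $\mathbf x_2$ determines $C$, then $K_1K_2$ kernels lose nothing, because the conditional MMSE depends on $\mathbf x_2$ only through $\mathbf\Sigma_C$. The synthetic experiment in [1] is of this type whenever the four three-dimensional supports of $\mathbf x_2$ in $\mathbb R^6$ are distinct.

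In general, a scheme that chooses its kernel from estimated labels $(\hat C_1,\hat C_2)$ uses at most $K_1K_2$ kernels. Apply Theorem 2 with $N=JK$, which is possible because $J$ does not depend on $N$. On the resulting model, every such scheme has a low-noise loss of at least

$$\frac{(1-\delta)K}{3+2\ln(JK)}. \tag{10}$$

This holds for every classifier and every assignment of kernels to classes.

## V. CONCLUSIONS

We have bounded the worst-case low-noise cost of restricting an encoder to $N$ kernels, for $m\ge r+3$. For large $N$ the cost is $1/(1-N^{-2/K})$, up to the factor $m/(m-r-1)$. Side information at the encoder can thus be very valuable above the phase transition, while classification-based design captures little of that value.

We have not determined whether the factor $m/(m-r-1)$ is needed for nonorthogonal subspaces. Fixed noise levels and the cases $m\le r+2$ are not covered.

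## APPENDIX

### A. A covering lemma

Let $\mathcal Q\subset[0,\infty)^K$ be compact and convex, and suppose that it contains a point with positive coordinates. For $\mathbf p\in[0,\infty)^K$, define

$$d(\mathbf p,\mathbf q)=\sum_k\frac{p_k}{q_k},\qquad d^*(\mathbf p)=\min_{\mathbf q\in\mathcal Q}d(\mathbf p,\mathbf q).$$

The minimum exists by lower semicontinuity.

**Lemma 1.** For every $N\ge2$ there are random points $\mathbf q_1,\dots,\mathbf q_N\in\mathcal Q$ such that, for every $\mathbf p$,

$$\mathbb E\min_jd(\mathbf p,\mathbf q_j)\le\frac{1+c_0(\ln N)^{-1/3}}{\rho}\,d^*(\mathbf p), \tag{11}$$

where $c_0$ is an absolute constant.

*Proof:* The first step uses the duality behind entropy splitting for convex corners [12]. The last uses rejection sampling, as in channel simulation [13].

*1) The list.* For $\mathbf w\in(0,\infty)^K$, let $\mathbf q(\mathbf w)$ be the unique maximizer of $\sum_kw_k\ln q_k$ over $\mathcal Q$. It is continuous in $\mathbf w$ and unchanged when $\mathbf w$ is rescaled. Put

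$$\lambda_k(\mathbf w)=\frac{w_k}{|\mathbf w|\,q_k(\mathbf w)}.$$

First-order optimality gives

$$\sum_k\lambda_k(\mathbf w)\,q_k\le1\qquad\text{for all }\mathbf q\in\mathcal Q. \tag{12}$$

In particular, each $\lambda_k$ is bounded. By Jensen's inequality and (12), any two weight vectors satisfy

$$\sum_k\frac{w_k}{|\mathbf w|}\ln\frac{\lambda_k(\mathbf w')}{\lambda_k(\mathbf w)}\le\ln\sum_k\lambda_k(\mathbf w')\,q_k(\mathbf w)\le0.$$

Multiply by $|\mathbf w|$, exchange the roles of the two vectors, and add. This yields

$$\sum_k(w_k-w_k')\big(\ln\lambda_k(\mathbf w)-\ln\lambda_k(\mathbf w')\big)\ge0.$$

Hence *$\lambda_k$ is nondecreasing in $w_k$* when the other weights are fixed.

The list consists of $\mathbf q(\mathbf 1)$ and $N-1$ independent points $\mathbf q(\mathbf w)$, where the entries of $\mathbf w$ are independent $\chi_1^2$ variables.

Fix $\mathbf p\ne\mathbf 0$ and rescale it so that $d^*(\mathbf p)=1$. Let $\mathbf q^*$ be a minimizer and put $a_k=p_k/q_k^*$, so that $\sum_ka_k=1$. By (12),

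$$d(\mathbf p,\mathbf q(\mathbf 1))\le\sum_k\frac{q^*_k}{q_k(\mathbf 1)}\le K\le\frac{2\ln N}\rho. \tag{13}$$

This proves (11) for bounded $N$ if $c_0$ is large enough. We may therefore assume that $\epsilon=(\ln N)^{-1/3}\le1/8$.

*2) A change of measure.* Set

$$b=(1-2\epsilon)\ln N,\qquad\theta=1-e^{-2b/K},\qquad S=\frac{K\theta}{1-\theta},\qquad s_k=Sa_k.$$

Then $S=\theta(K+S)$ and $K+S=Ke^{2b/K}\ge2b$.

For $w\sim\chi_1^2$, $s\ge0$ and $t>0$, the classical Cauchy–Schlömilch integral reads

$$\mathbb E\exp\Big(-\frac{s^2}{2w}-\frac{(t^2-1)w}2\Big)=\frac{e^{-st}}t. \tag{14}$$

We can thus define a probability law $\pi$ under which the $w_k$ are independent, with densities $\exp(s_k-s_k^2/(2w_k))$ relative to $\chi_1^2$. Write $z_k=s_k^2/w_k$. By (14), for $\alpha,\beta>-1$,

$$\ln\mathbb E_\pi e^{-(\alpha z_k+\beta w_k)/2}=s_k-s_k\sqrt{(1+\alpha)(1+\beta)}-\tfrac12\ln(1+\beta).$$

Differentiating at the origin gives

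$$\mathbb E_\pi z_k=\operatorname{Var}_\pi z_k=-\operatorname{Cov}_\pi(z_k,w_k)=s_k,\qquad\mathbb E_\pi w_k=1+s_k,\qquad\operatorname{Var}_\pi w_k=2+s_k. \tag{15}$$

We have $d(\mathbf p,\mathbf q(\mathbf w))=|\mathbf w|F(\mathbf w)$, where $F(\mathbf w)=\sum_kp_k\lambda_k(\mathbf w)/w_k$. Given the other weights, $\lambda_k$ is nondecreasing in $w_k$ and $1/w_k$ is decreasing, so their covariance is nonpositive. Moreover, $\mathbb E_\pi[1/w_k]=1/s_k$ when $p_k>0$. Therefore, by (12),

$$\mathbb E_\pi F\le\sum_{k:\,p_k>0}\frac{p_k}{s_k}\,\mathbb E_\pi\lambda_k\le\frac1S\,\mathbb E_\pi\sum_kq_k^*\lambda_k\le\frac1S. \tag{16}$$

*3) Selecting a point.* Multiplying the sampled weights by $1/(1-\theta)$ does not change the list. Their law $P$ then has density $e^{-b+\theta|\mathbf w|/2}$ relative to the product of $\chi^2_1$ laws. The likelihood ratio $R=d\pi/dP$ satisfies

$$\ln R=b+S-\tfrac12\sum_k(z_k+\theta w_k).$$

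By (15),

$$\mathbb E_\pi\ln R=b,\qquad\operatorname{Var}_\pi\ln R=\frac{K\theta(1+\theta)}4\le b.$$

Under $\pi$, the sum $|\mathbf w|$ has mean $K+S$ and variance at most $2(K+S)$. Consider the event

$$\mathcal G=\{\ln R\le(1+\epsilon)b,\ \ |\mathbf w|\le(1+\epsilon)(K+S)\}.$$

Chebyshev's inequality gives $\pi(\mathcal G)\ge1-2/(\epsilon^2b)\ge1-4\epsilon$.

Accept each of the $N-1$ samples independently with probability $1_{\mathcal G}\,Re^{-(1+\epsilon)b}\le1$. Given that some sample is accepted, the first one has law $\pi(\cdot\mid\mathcal G)$. By (16), its expected cost is at most

$$\frac{(1+\epsilon)(K+S)}{S\,\pi(\mathcal G)}\le\frac{1+\epsilon}{(1-4\epsilon)\,\theta}.$$

Since $(1+\epsilon)b\le(1-\epsilon)\ln N$, the probability that no sample is accepted is at most

$$\exp\big(-(N-1)\,\pi(\mathcal G)\,e^{-(1+\epsilon)b}\big)\le\exp(-N^\epsilon/4).$$

In that case we use (13). Concavity of $t\mapsto1-e^{-t}$ gives $\theta\ge(1-2\epsilon)\rho$, so

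$$\rho\,\mathbb E\min_jd(\mathbf p,\mathbf q_j)\le\frac{1+\epsilon}{(1-2\epsilon)(1-4\epsilon)}+2e^{-N^\epsilon/4}\ln N.$$

The right side is $1+O(\epsilon)$, because $\ln N=\epsilon^{-3}$ and $N^\epsilon=e^{1/\epsilon^2}$. ∎

### B. Proof of Theorem 1

The bound (6) increases with $K$, so we may assume that there are exactly $K$ nonzero innovation subspaces $V_1,\dots,V_K$. Let $p_k(\mathbf x_2)$ be the posterior probability that the innovation subspace is $V_k$.

For a subspace $V$ with orthonormal basis $\mathbf U$, and for $\mathbf Q\succeq0$, define

$$e_V(\mathbf Q)=\operatorname{tr}\big[(\mathbf U^{\rm T}\mathbf Q\mathbf U)^{-1}\big].$$

This is $\infty$ if the matrix is singular, and $0$ if $V=\{\mathbf 0\}$. We abbreviate $e_{V_k}$ to $e_k$ and set

$$\mathcal Q=\{\mathbf q\ge\mathbf 0:\ \text{some }\mathbf Q\succeq0\text{ with }\operatorname{tr}\mathbf Q\le1\text{ has }q_k\le1/e_k(\mathbf Q)\text{ for all }k\}.$$

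By the Cauchy–Schwarz inequality,

$$1/\operatorname{tr}(\mathbf A^{-1})=\min\{\operatorname{tr}(\mathbf X^{\rm T}\mathbf A\mathbf X):\operatorname{tr}\mathbf X=1\}$$

for $\mathbf A\succeq0$. Each $1/e_k$ is therefore concave and upper semicontinuous, so $\mathcal Q$ is convex and compact. The choice $\mathbf Q=\mathbf I/n$ gives a point with positive coordinates.

Define

$$D_N=\inf_{\mathbf q_1,\dots,\mathbf q_N\in\mathcal Q}\mathbb E\min_jd(\mathbf p(\mathbf x_2),\mathbf q_j),\qquad D_\infty=\mathbb E\,d^*(\mathbf p(\mathbf x_2))\in(0,\infty).$$

Averaging (11) over $\mathbf x_2$ gives

$$D_\infty\le D_N\le\frac{1+c_0(\ln N)^{-1/3}}\rho\,D_\infty. \tag{17}$$

Theorem 1 follows from (17) and the next lemma.

**Lemma 2.** If $m\ge r+3$, then for every $N\in\{1,2,\dots,\infty\}$,

$$\frac{D_N}m\le\liminf_{\sigma\to0}\frac{\mathrm{MMSE}_N}{\sigma^2}\le\limsup_{\sigma\to0}\frac{\mathrm{MMSE}_N}{\sigma^2}\le\kappa\,\frac{D_N}m. \tag{18}$$

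For mutually orthogonal subspaces of dimensions $r_k$, this holds with $\kappa=1$, and $\mathcal Q=\{\mathbf q\ge\mathbf 0:\sum_kr_k^2q_k\le1\}$.

*Proof:* We use the mean of the inverse Wishart distribution [14]. If $\mathbf G$ is an $m\times n$ standard Gaussian matrix, $\dim V\le m-2$ and $e_V(\mathbf Q)<\infty$, then

$$\mathbb E\,e_V(\mathbf Q^{1/2}\mathbf G^{\rm T}\mathbf G\mathbf Q^{1/2})=\frac{e_V(\mathbf Q)}{m-\dim V-1}. \tag{19}$$

*1) Lower bound.* As in [2], reveal the class to the decoder. Write $\mathbf\Sigma_c=\mathbf U_c\mathbf\Lambda_c\mathbf U_c^{\rm T}$, where $\mathbf U_c$ has orthonormal columns and $\mathbf\Lambda_c\succ0$. Choose $\gamma$ with $\mathbf\Lambda_c^{-1}\preceq\gamma\mathbf I$ for all $c$. The error in class $c$ is $\operatorname{tr}[(\mathbf\Lambda_c^{-1}+\sigma^{-2}\mathbf U_c^{\rm T}\mathbf\Phi^{\rm T}\mathbf\Phi\mathbf U_c)^{-1}]$. Hence

$$\mathrm{MMSE}(\sigma^2,\mathbf\Phi,\mathbf x_2)\ge\frac{\sigma^2}{m+\gamma n\sigma^2}\sum_kp_k(\mathbf x_2)\,e_k(\mathbf Q),\qquad\mathbf Q=\frac{\mathbf\Phi^{\rm T}\mathbf\Phi+\gamma\sigma^2\mathbf I}{m+\gamma n\sigma^2}.$$

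Since $\operatorname{tr}\mathbf Q\le1$, we obtain $\mathrm{MMSE}_N\ge\sigma^2D_N/(m+\gamma n\sigma^2)$, including for $N=\infty$.

*2) Class errors are negligible.* Define the affine space $\mathcal A_c=\boldsymbol\mu_c(\mathbf x_2)+\operatorname{Im}\mathbf\Sigma_c$, and let

$$W_c=\operatorname{Im}\mathbf\Sigma_c+\operatorname{span}\{\mathbf x_1-\boldsymbol\mu_c(\mathbf x_2)\},\qquad B=\sum_ce_{W_c}(\mathbf\Phi^{\rm T}\mathbf\Phi).$$

Call $\mathbf\Phi$ *regular* if $B$ has finite mean over $(\mathbf x_1,\mathbf x_2)$. Since $\dim W_c\le r+1\le m-2$, equation (19) and Fubini's theorem show that almost every $\mathbf\Phi$ is regular. Regularity is preserved by nonzero scaling.

We claim that, for regular $\mathbf\Phi$ and any event $\mathcal E$ determined by $\mathbf x_2$,

$$\limsup_{\sigma\to0}\sigma^{-2}\,\mathbb E\big[1_{\mathcal E}\,\mathrm{MMSE}(\sigma^2,\mathbf\Phi,\mathbf x_2)\big]\le\sum_k\mathbb E[1_{\mathcal E}\,p_k(\mathbf x_2)]\,e_k(\mathbf\Phi^{\rm T}\mathbf\Phi). \tag{20}$$

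For every $c$ and $\mathbf z\in\mathcal A_c$, we have $\mathbf x_1-\mathbf z\in W_c$. Thus

$$\|\mathbf x_1-\mathbf z\|^2\le B\,\|\mathbf\Phi(\mathbf x_1-\mathbf z)\|^2. \tag{21}$$

Fix $L>0$ and consider the following decoder. Among the classes with $\operatorname{dist}(\mathbf y,\mathbf\Phi\mathcal A_c)\le L\sigma$, it selects one with the smallest $\dim\mathcal A_c$. If there is none, it selects a class at minimum distance. It outputs a least-squares estimate $\hat{\mathbf x}$ in the selected affine space.

The true class is at distance at most $\sigma\|\boldsymbol\xi\|$, so $\|\mathbf y-\mathbf\Phi\hat{\mathbf x}\|\le\sigma\max(L,\|\boldsymbol\xi\|)$. By (21),

$$\sigma^{-2}\|\mathbf x_1-\hat{\mathbf x}\|^2\le4B\max(L,\|\boldsymbol\xi\|)^2.$$

This bound is integrable and does not depend on $\sigma$.

Now fix a realization with $\|\boldsymbol\xi\|\le L$ and $B<\infty$. The true class passes the distance test. By (21), every class with $\mathbf x_1\notin\mathcal A_c$ fails it for small $\sigma$. Almost surely, $\mathbf x_1\in\mathcal A_c$ implies $\mathcal A_C\subseteq\mathcal A_c$, since proper affine subspaces of $\mathcal A_C$ have conditional probability zero.

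For small $\sigma$ the decoder therefore selects $\mathcal A_C$, and its error is $\sigma\mathbf U_C(\mathbf\Phi\mathbf U_C)^\dagger\boldsymbol\xi$. The reverse Fatou lemma gives (20) with the extra term

$$4\,\mathbb E[B]\;\mathbb E\big[\|\boldsymbol\xi\|^21_{\{\|\boldsymbol\xi\|>L\}}\big].$$

Letting $L\to\infty$ proves the claim.

*3) From points to kernels.* Take a finite list in $\mathcal Q$ with finite expected cost, and partition the values of $\mathbf x_2$ according to a best point. Consider one cell $\mathcal E$, with point $\mathbf q$ and an associated matrix $\mathbf Q$. Put $\bar p_k=\mathbb E[1_{\mathcal E}\,p_k(\mathbf x_2)]$. We find a kernel of energy at most $m$ with

$$\sum_{k:\,\bar p_k>0}\bar p_k\,e_k(\mathbf\Phi^{\rm T}\mathbf\Phi)\le\frac\kappa m\,d(\bar{\mathbf p},\mathbf q). \tag{22}$$

If $\bar{\mathbf p}=\mathbf 0$, any kernel will do. Otherwise we use Gaussian randomization [15]. Let

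$$\mathbf\Psi=\mathbf G\mathbf Q^{1/2},\qquad X=\operatorname{tr}(\mathbf\Psi\mathbf\Psi^{\rm T}),\qquad Y=\sum_{k:\,\bar p_k>0}\bar p_k\,e_k(\mathbf\Psi^{\rm T}\mathbf\Psi).$$

Then $\mathbb EX\le m$, and (19) gives $\mathbb EY\le d(\bar{\mathbf p},\mathbf q)/(m-r-1)$. Since $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$, some realization has $X>0$ and $XY\le m\,\mathbb EY$. The kernel $\sqrt{m/X}\,\mathbf\Psi$ satisfies (22).

Now suppose that the subspaces are orthogonal, with orthonormal bases $\mathbf U_k$. The inequality $r_k^2/e_k(\mathbf Q)\le\operatorname{tr}(\mathbf U_k^{\rm T}\mathbf Q\mathbf U_k)$ shows that $\sum_kr_k^2q_k\le1$ on $\mathcal Q$. Conversely, given such a vector $\mathbf q$, take

$$\mathbf\Phi=\sum_k\sqrt{mr_kq_k}\;\mathbf O_k\mathbf U_k^{\rm T},$$

where each $\mathbf O_k\in\mathbb R^{m\times r_k}$ has orthonormal columns. This kernel has energy at most $m$, and $e_k(\mathbf\Phi^{\rm T}\mathbf\Phi)=1/(mq_k)$. This identifies $\mathcal Q$ and proves (22) with $\kappa=1$.

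The left side of (22) is continuous wherever it is finite. We can thus make each kernel regular, within the energy constraint, at arbitrarily small cost. Summing (20) over the cells proves the upper bound for finite $N$.

Finally, $\mathrm{MMSE}_\infty\le\mathrm{MMSE}_N$, and $D_N\to D_\infty$ by (17). This proves the case $N=\infty$. ∎

### C. Proof of Theorem 2

*1) A family of models.* Let $f$ be a probability density on $\mathbb R$, and let $C_1$ be uniform on $\{1,\dots,K\}$. Take $n=\max(Kr,m)$. Given $C_1=k$, draw the two signals independently as follows:

- $\mathbf x_1$ is standard Gaussian on the $k$th block of $r$ coordinates, and zero elsewhere.
- $\mathbf x_2\in\mathbb R^K$ has independent entries. The $k$th has density $f$, and the others have density $\varphi$.

If $f$ is a mixture of at most $J$ Gaussians, this is a $(K,r)$-model with $K_2\le J$, where $C_2$ indexes the component of $f$.

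For any $f$, let $\Delta_N(f)$ be the infimum of $\mathbb E[1/q_{C_1}]$ over all rules that use $\mathbf x_2$ to select $\mathbf q$ from a list of $N$ points with $\mathbf q\ge\mathbf 0$ and $|\mathbf q|\le1$. Define $\Delta_\infty(f)$ in the same way, without the restriction to a list. When $f$ is a finite Gaussian mixture, Lemma 2 gives

$$\lim_{\sigma\to0}\frac{\mathrm{MMSE}_N}{\mathrm{MMSE}_\infty}=\frac{\Delta_N(f)}{\Delta_\infty(f)}. \tag{23}$$

Let $g_1,\dots,g_K$ be independent standard Gaussians, and put $\ell_k=f(g_k)/\varphi(g_k)$. A change of measure gives

$$\Delta_N(f)=\frac1K\inf_{\mathbf q_1,\dots,\mathbf q_N}\mathbb E\min_j\sum_k\frac{\ell_k}{q_{jk}}. \tag{24}$$

Optimizing $\mathbf q$ pointwise by the Cauchy–Schwarz inequality gives

$$\Delta_\infty(f)=\frac1K\,\mathbb E\Big(\sum_k\sqrt{\ell_k}\Big)^2=1+(K-1)\Big(\int\sqrt{f\varphi}\Big)^2. \tag{25}$$

*2) A hard density.* Let $M$ have the negative binomial law

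$$\Pr(M=j)=\sqrt{1-\rho}\,\binom{2j}j\Big(\frac\rho4\Big)^j,\qquad j\ge0.$$

Let $A$ be a sum of $2M$ independent unit exponential variables, with $A=0$ when $M=0$. The mean and variance of $M$ are $\rho/(2(1-\rho))$ and $\rho/(2(1-\rho)^2)$. Therefore

$$\mathbb EA=\frac\rho{1-\rho},\qquad\mathbb EA^2=\frac{3\rho}{(1-\rho)^2}. \tag{26}$$

For $j\ge1$ we have $\int_0^\infty a^{2j-1}e^{-a^2/(2v)}\,da=\frac12(2v)^j(j-1)!$. Summing over the values of $M$ yields, for all $v\ge0$,

$$\mathbb E\exp\Big(A-\frac{A^2}{2v}\Big)=\sqrt{1-\rho}\,\sum_{j\ge0}\frac{(\rho v/2)^j}{j!}=\sqrt{1-\rho}\;e^{\rho v/2}. \tag{27}$$

The exponent on the right is linear in $v$. This lets us treat all energy allocations at once, as in the dual lower bound of rate-distortion theory [16].

By the quantile transform, there is an even function $h\ge0$, nonincreasing in $|x|$, such that $h(g_1)$ has the law of $A$. Set $f_\rho=h^2\varphi/\mathbb EA^2$ and $A_k=h(g_k)$.

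Fix any list. Put $Z_j=\sum_kA_k^2/q_{jk}$ and $\tau=K/(1-\rho)$. Since $(1-\rho)^{K/2}=1/N$, equation (27) gives

$$\mathbb E\exp\Big(\sum_kA_k-\frac{Z_j}{2\tau}\Big)\le\frac{e^{\rho\tau/2}}N.$$

Bounding the maximum over $j$ by the sum and applying Jensen's inequality, we get

$$K\,\mathbb EA-\frac1{2\tau}\,\mathbb E\min_jZ_j\le\frac{\rho\tau}2.$$

Thus $\mathbb E\min_jZ_j\ge\rho K^2/(1-\rho)^2$. By (24) and (26),

$$\Delta_N(f_\rho)\ge\frac K3,\qquad\int\sqrt{f_\rho\varphi}=\sqrt{\frac\rho3}. \tag{28}$$

Together with (25), this gives the ratio $K/(3+(K-1)\rho)$. It remains to replace $f_\rho$ by a Gaussian mixture of bounded size.

*3) Uniform approximation.* If $\rho>1-\delta$, both bounds in (7) are below one, and $f=\varphi$ suffices. Assume that $\rho\le1-\delta$, and consider the rescaled density

$$u(y)=\rho f_\rho(\rho y).$$

It is even and nonincreasing in $|y|$. We claim that, for some $T$ depending only on $\delta$, it is supported in $[-T,T]$ and satisfies $\|u\|_2\le T$.

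For the support, $h$ vanishes outside $[-x_\rho,x_\rho]$, where

$$\Pr(|g_1|\le x_\rho)=1-\sqrt{1-\rho}\le\rho\le1-\delta.$$

Hence $x_\rho$ is bounded in terms of $\delta$. The inequality $2x_\rho\varphi(x_\rho)\le\rho$ then bounds $x_\rho/\rho$.

For the norm, we have $\mathbb EA^4\le\sum_{j\ge1}\rho^j(2j+3)^4=O_\delta(\rho)$ and $\mathbb EA^2\ge3\rho$. So $\|u\|_2^2\le\rho\,\mathbb EA^4/(\mathbb EA^2)^2=O_\delta(1)$, which proves the claim.

By symmetry and monotonicity,

$$\|u(\cdot+t)-u\|_1=2\int_{-|t|/2}^{|t|/2}u\le2T\sqrt{|t|}. \tag{29}$$

Fix a small $\nu>0$. Draw a variable with density $u$, round it toward zero to a multiple of $\nu^2$, and add independent $\mathcal N(0,\nu^2)$ noise. The resulting density $\tilde u$ is a mixture of at most $1+2T/\nu^2$ Gaussians, with means in $[-T,T]$.

By (29), adding the noise changes $u$ by at most $2T\sqrt\nu$ in $L^1$. Shifting each Gaussian by at most $\nu^2$ costs at most another $\nu$. Therefore

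$$\|\tilde u-u\|_1\le\eta:=2T\sqrt\nu+\nu.$$

Splitting the integral at $|y|=T+1$ also gives

$$\int\big|\sqrt{\tilde u}-\sqrt u\big|\le\eta':=\sqrt{2(T+1)\eta}+2\int_1^\infty\sqrt{\varphi(t/\nu)/\nu}\;dt.$$

Both $\eta$ and $\eta'$ depend only on $\delta$ and $\nu$, and tend to zero with $\nu$.

Set $\tilde f(x)=\tilde u(x/\rho)/\rho$. Then $\|\tilde f-f_\rho\|_1\le\eta$ and $\int\sqrt{\tilde f\varphi}\le\sqrt{\rho/3}+\eta'\sqrt\rho$. By (25),

$$\Delta_\infty(\tilde f)\le\big(1+\sqrt3\,\eta'\big)^2\Big(1+\frac{(K-1)\rho}3\Big). \tag{30}$$

Finally, take any list and selection rule for $\tilde f$, and replace each point $\mathbf q$ by $(1-\sqrt\eta)\,\mathbf q+\sqrt\eta\,\mathbf 1/K$. The cost $1/q_{C_1}$ grows by a factor of at most $1/(1-\sqrt\eta)$, and is now bounded by $K/\sqrt\eta$. Replacing $\tilde f$ by $f_\rho$ then changes its expectation by at most $K\sqrt\eta$. By (28),

$$\Delta_N(\tilde f)\ge(1-\sqrt\eta)(1-3\sqrt\eta)\,\frac K3. \tag{31}$$

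Choose $\nu$ small enough in terms of $\delta$ alone, and put $J=\lceil1+2T/\nu^2\rceil$. Equations (23), (30) and (31) give the first inequality in (7). The second follows from (5). ∎
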